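# Minimax Estimation of Quantiles in Finite Populations without Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malinovsky and Rinott (2011) considered estimation of the $k$-th smallest of $N$ population values under a loss that increases with the error in rank. They proved that simple random sampling with a suitable order statistic is minimax among strategies whose estimator is invariant under monotone transformations. We solve the minimax problem with no invariance restriction, allowing all randomized estimators and all adaptive designs of size at most $n$. For every $N,n,k$ and every such loss, the minimax risk is the value of an explicit finite game, and it is attained under simple random sampling.

The game shows that the best invariant strategy is always minimax for more than half of the quantiles, including the median when $N$ is even or $n$ is odd. For fixed $n$ and a continuous, strictly increasing loss, it is exactly minimax for all but $o(N)$ quantiles. It is not always minimax, and we determine all the exceptions when $n=1$ and when $n=N-1$.

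**Keywords:** Adaptive designs, finite games, median, order statistics, Ramsey's theorem, randomized estimators, simple random sample

## 1. Introduction

This paper concerns minimax estimation of a finite population quantile when the loss is an increasing function $G$ of the error in rank. The main result of Malinovsky and Rinott (2011), their Theorem 5.2, states that simple random sampling with a certain order statistic $Y_{j^*}$ is minimax among fixed-size designs and *invariant* estimators. They go beyond invariance in two cases. Their Theorem 5.3 treats the median for odd $N$ and $n$ and convex $G$, against nonrandomized symmetric estimators that stay within a bounded distance of the sample median. Their Theorem 5.4 treats fixed convex combinations of order statistics.

We determine the minimax risk over all strategies. The answer is not always the invariant one. An invariant estimate must be a sampled value, whereas a general estimate can lie between sampled values, at a position chosen from the observed spacings. We show that exactly one feature of the spacings is useful in the worst case, namely their ordering by scale. This turns the problem into a finite game.

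Earlier work on minimaxity of best invariant procedures in this area concerns mostly distribution functions. See Yu and Chow (1991), Yu (1992) and Jafari Jozani et al. (2013) for iid samples, and Cohen and Kuo (1985) for finite populations. Moran et al. (1985) used Ramsey's theorem to reduce general algorithms to comparison-based ones, and Malinovsky and Rinott (2011) used it for their Theorem 5.3. Gravin et al. (2022) obtain such a reduction for randomized rules when the payoff of an action depends only on the order of the inputs. That hypothesis fails for a real-valued estimate.

Several of our tools have precedents. Colouring by rounded probabilities appears in Correa et al. (2019), and independent uniform spacings on separated scales appear in Gravin et al. (2022). The patterns in our game resemble those in the partition theorem of Blass (1981). Dirichlet distributions with small parameters are familiar from Ferguson (1973) and underlie the approach to quantiles of Nelson and Meeden (2006).

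Section 2 fixes the notation. Section 3 defines the game and proves the main result, Theorem 3.1. Section 4 gives explicit conditions under which the best invariant strategy is minimax among all strategies, first for arbitrary $N$ (Theorem 4.1) and then for large $N$ (Theorem 4.2). Section 5 exhibits cases in which it is not. Proofs are collected at the end of each section.

## 2. Definitions and notations

Fix integers $1\le n,k\le N$. The **parameter space** $\Upsilon$ consists of all $x\in\mathbb R^N$ with distinct coordinates, whose ordered values are $x_{(1)}<\dots<x_{(N)}$. These values divide the line into the **gaps**
$$J_0=(-\infty,x_{(1)}),\qquad J_r=[x_{(r)},x_{(r+1)})\quad(1\le r\le N),$$
where $x_{(N+1)}=\infty$. A point $t\in J_r$ has **rank** $r$, so that the population distribution function satisfies $F_x(t)=r/N$. Its **loss** as an estimate of $x_{(k)}$ is
$$G\big(|F_x(t)-k/N|\big)=\ell(r),\qquad \ell(r):=G(|r-k|/N),$$
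where $G:[0,1]\to[0,\infty)$ is nondecreasing.

A **strategy** observes at most $n$ distinct units, one at a time, and then reports a real number. Every choice is a Borel function of the labels and values seen so far and of an independent uniform random variable $\xi$. This covers fixed-size and adaptive designs, and randomized and behavioral estimators. The **risk** is the expected loss. The **minimax risk** $V_k$ is the infimum over all strategies of the supremum of the risk over $\Upsilon$.

Let $\mathcal P_s$ denote simple random sampling of size $n$ without replacement. The ordered sample is $Y=(Y_1,\dots,Y_n)$, and its ranks $R=(R_1,\dots,R_n)$ form a uniformly distributed $n$-subset of $\{1,\dots,N\}$. For $0\le k\le N+1$ put
$$\rho_{j,k}=E\,G(|R_j-k|/N),\qquad \rho_k=\min_{1\le j\le n}\rho_{j,k}.$$
A shift and a reflection of the ranks give
$$E\,\ell(R_j-1)=\rho_{j,k+1},\qquad \rho_k=\rho_{N+1-k}.\tag{1}$$

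If $j^*$ attains $\rho_k$, we call $(\mathcal P_s,Y_{j^*})$ the **best invariant strategy**. Its risk is the constant $\rho_k$, which is the invariant minimax risk found by Malinovsky and Rinott (2011). Hence $V_k\le\rho_k$, and this strategy is minimax among all strategies exactly when $V_k=\rho_k$.

## 3. The minimax risk as the value of a finite game

### 3.1. The gap game

**Definition 3.1.** Nature chooses a permutation $\sigma$ of $\{0,\dots,N\}$, and we call $\sigma_r$ the *height* of gap $r$. The ranks $R$ are then drawn under $\mathcal P_s$. With $R_0=0$ and $R_{n+1}=N+1$, define the *blocks* and their maxima by
$$B_i=\{R_i,\dots,R_{i+1}-1\},\qquad M_i=\max_{r\in B_i}\sigma_r,\qquad 0\le i\le n.$$
The statistician is told only the *pattern* $\tau=\tau(\sigma,R)$, which is the relative order of $M_0,\dots,M_n$. The available *actions* are:

- $[j]$, for $1\le j\le n$, which selects $R_j$;
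- $[i,h,-]$ and $[i,h,+]$, for $M_h\le M_i$, which select the least and the greatest $r\in B_i$ with $\sigma_r\ge M_h$, respectively.

Write $a(\sigma,R)$ for the gap selected by action $a$. A *rule* $q$ assigns to each pattern $\tau$ a distribution $q_\tau$ on the available actions. Its risk is
$$W(\sigma,q)=E\sum_a q_{\tau(\sigma,R)}(a)\,\ell\big(a(\sigma,R)\big).$$

**Theorem 3.1.** *For all $N,n,k$ and $G$,*
$$V_k=\min_q\max_\sigma W(\sigma,q).\tag{2}$$
*The minimax risk is attained by $\mathcal P_s$ with an estimator that ignores the labels and randomizes among finitely many values for each sample.*

The right-hand side of (2) is a finite linear program. It gives a necessary and sufficient condition for minimaxity of an order statistic.

**Corollary 3.1.** *The strategy $(\mathcal P_s,Y_j)$ is minimax among all strategies if and only if there is a random permutation $\sigma$, independent of $R$, such that*
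$$E\Big[\big(\ell(a(\sigma,R))-\ell(R_j)\big)\,\mathbf 1\{\tau(\sigma,R)=\tau_0\}\Big]\ge0\tag{3}$$
*for every pattern $\tau_0$ and every action $a$ available at $\tau_0$.*

### 3.2. Proofs

The first lemma adapts the classical symmetrization argument to adaptive designs. See Blackwell and Girshick (1954), Stenger (1979), and Proposition 5.1 of Malinovsky and Rinott (2011).

**Lemma 3.1.** *For every strategy there is a Borel kernel $\delta(Y,\cdot)$ such that the risk of $(\mathcal P_s,\delta)$ at any $x$ is the average risk of the strategy over the $N!$ rearrangements of $x$.*

*Proof.* By adding observations and ignoring them, we may assume that exactly $n$ units are observed. Assign the values of $x$ to the labels uniformly at random. Given $\xi$ and the history, the next label is determined, and its value is uniform among the values not yet seen. The observed values therefore form a simple random sample in random order, independent of $\xi$.

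The labels and the estimate are Borel functions of $\xi$ and this sequence of values. Let $\delta(Y,\cdot)$ be the law of the estimate when $Y_1,\dots,Y_n$ are supplied in uniformly random order. $\square$

*Proof of Theorem 3.1.* Denote the right-hand side of (2) by $v$.

**Upper bound.** Enumerate the rationals and give the $l$-th one weight $1/l$. For a nondegenerate interval $J$, let $w(J)$ be the largest weight of a rational in $J$. For any $x$ the numbers $w(J_0),\dots,w(J_N)$ are distinct. Let $\sigma$ be their relative order.

The intervals $L_i=\bigcup_{r\in B_i}J_r$ are determined by $Y$, and $w(L_i)=\max_{r\in B_i}w(J_r)$. Thus $Y$ reveals $\tau(\sigma,R)$. To carry out $[j]$, report $Y_j$. To carry out $[i,h,-]$ or $[i,h,+]$, report the least or the greatest of the finitely many rationals in $L_i$ whose weight is at least $w(L_h)$.

These estimates are Borel functions of $Y$, and each has rank $a(\sigma,R)$. An optimal rule $q$ therefore gives a strategy with risk $W(\sigma,q)\le v$ at every $x$.

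**Lower bound.** By Lemma 3.1 it suffices to consider $(\mathcal P_s,\delta)$. An increasing homeomorphism lets us take population values and estimates in $(0,1)$, and we put $Y_0=0$, $Y_{n+1}=1$. Fix $0<\varepsilon<1/10$ and let $Z=\{\varepsilon,\varepsilon^2,\dots\}$. Constants in $O(\varepsilon)$ depend only on $n$ and $G(1)$.

*Step 1: random populations.* A *scale vector* $s=(s_0,\dots,s_d)$ has distinct entries in $Z\cup\{1\}$, one of which is $1$. Define $d$ random points $X(s)$ in $(0,1)$ through their $d+1$ spacings. If $s_r\ne1$, the $r$-th spacing is uniform on $(s_r,2s_r)$, independently over $r$. The remaining spacing makes the total equal to $1$, and it exceeds $1/2$. Summing a geometric series shows that, for $z\in Z\cup\{1\}$,
$$\begin{gathered}\text{the spacings of scale less than }z\text{ have total length less than }3\varepsilon z,\\ \text{and each spacing of scale greater than }z\text{ is longer than }z.\end{gathered}\tag{4}$$

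Take $d=N$, fix $R$, and put $m_i=\max_{r\in B_i}s_r$. Then $m=(m_0,\dots,m_n)$ is a scale vector. The sample from $X(s)$ with ranks $R$ is determined by the total lengths of the $n$ blocks with $m_i\neq1$. Condition on the spacings whose scales are not maximal in their blocks. These $n$ lengths are then independent, and the $i$-th is uniform on $(m_i,2m_i)$ shifted by less than $3\varepsilon m_i$. Hence
$$\text{the law of the sample is within }3n\varepsilon\text{ of that of }X(m)\text{ in total variation.}\tag{5}$$

*Step 2: a homogeneous set of scales.* For a scale vector $m$ of length $n+1$, let $P_m$ be the law of $(Y,t)$ when $Y=X(m)$ and $t\sim\delta(Y,\cdot)$. If $t=Y_j$, say that $(Y,t)$ has *type* $j$. Otherwise $Y_i<t<Y_{i+1}$ for some $i$. In that case let $D>0$ be the distance from $t$ to the nearer endpoint. The type is $(i,-)$ if $D=t-Y_i$, and $(i,+)$ otherwise. For a type $e$ put
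$$\phi_e(m)=P_m(\text{type }e),\qquad \phi_e(m,z)=P_m(\text{type }e,\ D>z),$$
the latter only for $e=(i,\pm)$.

Given an $(n+1)$-subset of $Z$, there are finitely many ways, indexed by relative order, to designate one element as $z$ and arrange the others together with $1$ as a vector $m$. Colour the subset by the list of all resulting integers $\lfloor\phi_e(m)/\varepsilon\rfloor$ and $\lfloor\phi_e(m,z)/\varepsilon\rfloor$. There are finitely many colours. By the infinite Ramsey theorem (Graham et al., 1990), all $(n+1)$-subsets of some infinite set $H=\{z_1>z_2>\cdots\}\subset Z$ have the same colour. Thus, for arguments with distinct entries in $H\cup\{1\}$,
$$\phi_e(m)\text{ and }\phi_e(m,z)\text{ vary by at most }\varepsilon\text{ when the order of the entries is fixed.}\tag{6}$$

*Step 3: from estimates to actions.* From now on, scale vectors have entries in $\{1,z_2,z_4,\dots,z_{2N}\}$. The *window* of $z_{2l}$ is $(z_{2l+1},z_{2l-1}]$, and the window of $1$ is $(z_1,1]$. Given $m$, call $(Y,t)$ *regular* if $t$ is a sample point or $D$ lies in the window of some $m_h$.

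An irregular outcome has $P_m$-probability $O(\varepsilon)$. To see this, first consider a nonempty interval $(z,z']$ between two successive windows of entries of $m$. The vectors $(m,z)$ and $(m,z')$ have the same order, so $\phi_e(m,z)-\phi_e(m,z')\le\varepsilon$ by (6). For the interval $(0,z']$ below the lowest window, use the same inequality and let $z\downarrow0$ in $H$.

Assign an action to each outcome as follows:

- type $j$ receives $[j]$;
- type $(i,\pm)$ with $D$ in the window of $m_h$ receives $[i,h,\pm]$ if $m_h<m_i$, and $[i,i,\pm]$ if $m_h\ge m_i$;
- an irregular outcome receives $[1]$.

The probability of type $e$ together with $D$ in the window of $m_h=z_{2l}$ is $\phi_e(m,z_{2l+1})-\phi_e(m,z_{2l-1})$. For $m_h=1$ it is $\phi_e(m,z_1)$. By (6), the law of the assigned action under $P_m$ varies by $O(\varepsilon)$ among vectors $m$ with the same relative order $\tau$. Choose one such vector for each $\tau$ and call the resulting law $q_\tau$. This defines a rule $q$.

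*Step 4: comparison of risks.* Choose $\sigma$ with $W(\sigma,q)\ge v$. Let $s$ be the arrangement of $1,z_2,\dots,z_{2N}$ that has the same order as $\sigma$, and use the population $X(s)$. Fix $R$ and define $m$ as in Step 1.

We claim that for a regular outcome, the rank of $t$ is the gap selected by the assigned action. This is clear for type $j$. Suppose the type is $(i,\pm)$ and $D$ is in the window of $m_h$. Apply (4) at the two ends of the window. The gaps of scale less than $m_h$ have total length less than $D$, and each gap of scale greater than $m_h$ is longer than $D$.

If $m_h<m_i$, block $i$ contains no gap of scale $m_h$. So $t$ lies in the first gap of greater scale, counted from the nearer end of the block. This is the gap selected by $[i,h,\pm]$. If $m_h\ge m_i$, the gaps of block $i$ other than the highest have total length less than $D$. Since $t$ is at distance at least $D$ from both ends, it lies in the highest gap. This proves the claim.

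By (5) and Step 3, the expected loss given $R$ is at least
$$\sum_a q_{\tau(\sigma,R)}(a)\,\ell(a(\sigma,R))-O(\varepsilon).$$
Averaging over $R$ shows that the mean risk at the random population $X(s)$ is at least $v-O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the maximum risk is at least $v$. $\square$

*Proof of Corollary 3.1.* The rule that always uses $[j]$ has constant risk $\rho_{j,k}$, and (3) says that it is a Bayes rule in the gap game. A Bayes rule with constant risk is minimax. Conversely, by the minimax theorem for finite games, a minimax rule is Bayes against an optimal mixed strategy of Nature. Now apply Theorem 3.1. $\square$

## 4. Minimaxity of the best invariant strategy

### 4.1. Populations of arbitrary size

**Theorem 4.1.** *For all $N,n,k$ and $G$,*
$$\min(\rho_k,\rho_{k+1})\le V_k\le\rho_k.$$
*In particular, $(\mathcal P_s,Y_{j^*})$ is minimax among all strategies whenever $\rho_k\le\rho_{k+1}$.*

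Thus, if $G$ has Lipschitz constant $L$, the restriction to invariant estimators costs at most $L/N$, whatever the sample size.

**Corollary 4.1.** *The best invariant strategy is minimax among all strategies for $k=N$, and for at least one of $k$ and $N-k$ whenever $1\le k<N$. Hence it is minimax for at least $\lfloor N/2\rfloor+1$ of the $N$ quantiles.*

**Corollary 4.2.** *Let $k=\lceil N/2\rceil$. If $N$ is even or $n$ is odd, the best invariant strategy is minimax among all strategies. If $N$ and $n$ are both odd, $(\mathcal P_s,Y_{(n+1)/2})$ is minimax simultaneously for all nondecreasing $G$.*

The last statement removes from Theorem 5.3 of Malinovsky and Rinott (2011) the convexity of $G$, as well as the requirements that competing estimators be symmetric, nonrandomized and close to the sample median.

### 4.2. Large populations

The condition $\rho_k\le\rho_{k+1}$ is far from necessary. Let $G$ be continuous and strictly increasing, and let $U_1<\dots<U_n$ be uniform order statistics on $(0,1)$. For $1\le j<n$, let $p_j$ be the solution in $(0,1)$ of
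$$E\,G(|U_j-p|)=E\,G(|U_{j+1}-p|).$$
We show below that it exists and is unique. For squared error, $p_j=(j+1)/(n+2)$.

**Theorem 4.2.** *Fix $n$, a continuous strictly increasing $G$, and $\gamma>0$. There is an $N_0$ such that $(\mathcal P_s,Y_{j^*})$ is minimax among all strategies whenever $N\ge N_0$ and $k/N$ is at distance at least $\gamma$ from $\{0,p_1,\dots,p_{n-1}\}$. In particular, $V_k=\rho_k$ for all but $o(N)$ values of $k$.*

**Remark 4.1.** When $\rho_{k+1}<\rho_k$, this equality cannot be obtained from a least favourable sequence of priors on $\Upsilon$. Under any fixed prior, the Bayes risk of $(\mathcal P_s,Y_j-\varepsilon)$ tends to $\rho_{j,k+1}$ as $\varepsilon\downarrow0$. It is therefore essential that the scales in the proof of Theorem 3.1 depend on the estimator.

**Remark 4.2.** Theorem 5.2 shows that the point $0$ must be excluded. We do not know whether the points $p_j$ must be, and our proof gives no explicit $N_0$. Each individual case is decided by Corollary 3.1.

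### 4.3. Proofs

*Proof of Theorem 4.1.* If $\sigma$ is increasing, the pattern does not depend on $R$. Each action then coincides, as a function of $R$, with one of $R_j$, $R_j-1$ $(1\le j\le n)$ or $N$. By Theorem 3.1 and (1),
$$V_k\ge\min\{\rho_k,\rho_{k+1},\ell(N)\}.$$
If $\sigma$ is decreasing, the same holds with $0$ in place of $N$. One of $\ell(0)$ and $\ell(N)$ is the maximum of $\ell$, and hence is at least $\rho_k$. $\square$

*Proof of Corollary 4.1.* By (1), $\rho_{N-k+1}-\rho_{N-k}=\rho_k-\rho_{k+1}$. Also $\rho_N\le\rho_{N+1}$, since $R_j\le N$. $\square$

The case $k'=k$ of the next lemma is due to Malinovsky and Rinott (2009). We also need $k'=k+1$, and prove both.

**Lemma 4.1.** *Let $N=2k-1$ and $n=2c-1$. For $1\le j\le n$ and $k'\in\{k,k+1\}$, the variable $|R_j-k'|$ is stochastically at least $|R_c-k|$.*

*Proof.* Put $b=k-c$ and $Z_j=R_j-j-b$. The mass function of $Z_j$ is
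$$f_j(z)=\binom{b+z+j-1}{j-1}\binom{b-z+n-j}{n-j}\Big/\binom Nn,\qquad -b\le z\le b.$$
Here $f_c(z)\propto\prod_{i=1}^{c-1}\big((b+i)^2-z^2\big)$ is even and nonincreasing in $|z|$. The ratio
$$f_{j+1}(z)/f_j(z)\propto(b+j+z)/(b+n-j-z)$$
is positive, increasing and convex. So for $j\ge c$, the ratio $\psi=f_j/f_c$ is nondecreasing and convex. It follows that $\psi(z)+\psi(-z)$ is nondecreasing for $z\ge0$, and hence that $|Z_j|$ is stochastically at least $|Z_c|$.

For $j\ge c$ and integers $s,d\ge0$,
$$P(|Z_j|\le d)-P(|Z_j+s|\le d)=\sum_{i=1}^s\big[f_j(d+1-i)-f_j(-d-i)\big]\ge0,$$
because $d+1-i$ is larger than $-d-i$ and no larger in absolute value. Thus $|Z_j+s|$ is stochastically at least $|Z_c|=|R_c-k|$. Since $Z_{n+1-j}$ has the law of $-Z_j$, the same holds for $j\le c$ and $s\le0$.

Finally, $R_j-k'=Z_j+s$ with $s=j-c-(k'-k)$. This $s$ is nonnegative for $j>c$ and nonpositive for $j\le c$. $\square$

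*Proof of Corollary 4.2.* For even $N$ we have $k=N-k$, and Corollary 4.1 applies. For odd $N$ and $n$, Lemma 4.1 gives $\rho_{c,k}=\rho_k\le\rho_{k+1}$. $\square$

In the rest of this section $n$ is fixed and $G$ is continuous and strictly increasing.

**Lemma 4.2.** *If $N\to\infty$, $k\ge0$ and $k/N\to0$, then $\rho_k=\rho_{1,k}$ eventually, and $\liminf N(\rho_{1,k}-\rho_{1,k+1})>0$.*

*Proof.* We have $\rho_{j,k}\to EG(U_j)$, which is strictly increasing in $j$. Next,
$$N(\rho_{1,k}-\rho_{1,k+1})=\sum_{r=1}^N NP(R_1=r)\,\big(\ell(r)-\ell(r-1)\big).$$
The factor $NP(R_1=r)=N\binom{N-r}{n-1}/\binom Nn$ is at most $n$. For $r\le N/2$ and large $N$ it is at least some constant $c_n>0$. The terms with $r\le k$ total at least $-n(G(k/N)-G(0))$, which tends to $0$. The other terms are nonnegative, and those with $r\le N/2$ total at least $c_n(G(1/2)-G(0))-o(1)$. $\square$

For $p\in(0,1)$ put $g(u)=G(|u-p|)$. The signed measure $dg$ has no atoms and has full support. It is negative on $(0,p)$ and positive on $(p,1)$. Hence, for positive bounded functions $K,w$ on $(0,1)$,
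$$\int K\,dg-\frac{K(p)}{w(p)}\int w\,dg\quad\begin{cases}>0&\text{if }K/w\text{ is strictly increasing},\\<0&\text{if }K/w\text{ is strictly decreasing}.\end{cases}\tag{7}$$
Write $I(a,b)=\int u^a(1-u)^b\,dg(u)$. By Fubini's theorem,
$$Eg(U_{j+1})-Eg(U_j)=\int P(U_j<u<U_{j+1})\,dg(u)=\binom nj I(j,n-j).\tag{8}$$

The left-hand side is continuous in $p$, positive at $p=0$ and negative at $p=1$, so $p_j$ exists. For uniqueness, let $f(u)=u^j(1-u)^{n-j}$ on $(0,1)$ and $f=0$ elsewhere. Then
$$\frac{I(j,n-j)}{f(p)}=\int_0^1\frac{f(p+z)-f(p-z)}{f(p)}\,dG(z),$$
which is strictly decreasing in $p$ because $f$ is strictly log-concave.

The next lemma supplies the distribution of $\sigma$ needed in Corollary 3.1. Let *cuts* $C_1<\dots<C_{n+1}$, independent of the $U_i$, divide $(0,1)$ into $n+2$ *cells* whose lengths are Dirichlet with parameters $(\alpha,\eta,\dots,\eta,\beta)$. The *marked points* are $0$, $1$, the cuts and the $U_i$. Their relative order $\iota$ is called the *interleaving*. Every interleaving has positive probability.

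**Lemma 4.3.** *Suppose that $1\le j\le n$, $0<\alpha<1$, $\beta>0$, and*
$$I(j-1+\alpha,\,n-j+\beta)=0,\qquad\text{where }\beta<1\text{ or }j=1.\tag{9}$$
*For all small $\eta>0$, every interleaving $\iota$ and every marked point $T\ne U_j$,*
$$E[g(T)-g(U_j)\mid\iota]>0,$$
*except possibly when $j=1$ and both $C_{n+1}$ and $T$ precede $U_1$.*

*Proof.* Let $T'<T''$ be adjacent marked points, and let $i$ be the number of $U$'s that are at most $T'$. By telescoping, it suffices to show that
$$E[g(T'')-g(T')\mid\iota]=\int P(T'<u<T''\mid\iota)\,dg(u)\tag{10}$$
is positive for $i\ge j$ and negative for $i<j$, except when $j=1$ and $(T',T'')=(C_{n+1},U_1)$.

Let $(A,A')$ be the cell containing $(T',T'')$. Suppose it holds $b$ of the $U$'s at or below $T'$, and $b'$ at or above $T''$. Given $\iota$, the cell lengths are Dirichlet with the cell counts added to the parameters. Given also the cuts, the $U$'s in each cell are uniform order statistics in that cell.

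For an interior cell, the probability in (10) is therefore a positive constant times
$$K_\eta(u)=\iint_{0<A<u<A'<1}A^{\lambda-1}(1-A')^{\mu-1}(A'-A)^{\eta-1}(u-A)^b(A'-u)^{b'}\,dA\,dA'.$$
Here $\lambda=\alpha+i-b+l\eta$ and $\mu=\beta+n-i-b'+l'\eta$, where $l$ and $l'$ count the interior cells to the left and to the right. For the first and last cells the corresponding expressions are
$$\int_u^1 (A')^{\alpha-1}(1-A')^{\mu-1}u^i(A'-u)^{b'}\,dA',\qquad \int_0^u A^{\lambda-1}(1-A)^{\beta-1}(u-A)^b(1-u)^{n-i}\,dA.$$
In all three cases $K_\eta\uparrow K_0$ as $\eta\downarrow0$.

For the end cells, $K_0$ is a constant multiple of a probability, so it is bounded. For an interior cell, the substitution $A=u(1-s)$, $A'=u+(1-u)s'$ gives
$$K_0(u)=u^{i+\alpha}(1-u)^{n-i+\beta}\int_0^1\!\!\int_0^1\frac{(1-s)^{\lambda-1}s^b(1-s')^{\mu-1}(s')^{b'}}{us+(1-u)s'}\,ds\,ds'.$$
The denominator is at least $(us)^\theta((1-u)s')^{1-\theta}$, where $\theta=(i+\alpha)/(n+\alpha+\beta)\in(0,1)$. So $K_0$ is bounded here too. Consequently $\int K_\eta\,dg\to\int K_0\,dg$ in every case.

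Put $w(u)=u^{j-1+\alpha}(1-u)^{n-j+\beta}$ and $z=u/(1-u)$. The same substitution shows that $K_0/w$ is a positive mixture, over $s,s'\in(0,1)$, of the functions
$$\frac{z^{i-j+1}}{zs+s'},\qquad z^{i-j+1-\alpha}(z+s')^{\alpha-1},\qquad z^{i-j+1}(1+zs)^{\beta-1}$$
for an interior, first and last cell, respectively. The derivative of the logarithm of each with respect to $\log z$ lies strictly between $i-j$ and $i-j+1$. The one exception is the last cell with $\beta\ge1$, where the derivative is at least $i-j+1$.

Hence $K_0/w$ is strictly increasing if $i\ge j$. It is strictly decreasing if $i<j$, unless the cell is the last one and $\beta\ge1$. In that case $j=1$ and $i=0$, which is the excluded pair $(C_{n+1},U_1)$. Since $\int w\,dg=0$, (7) gives the required strict sign of $\int K_0\,dg$. There are finitely many interleavings and adjacent pairs, so all the signs persist for small $\eta$. $\square$

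*Proof of Theorem 4.2.* By compactness it suffices to prove that $V_k=\rho_k$ eventually along any sequence with $N\to\infty$ and $k/N\to p\in(0,1]\setminus\{p_1,\dots,p_{n-1}\}$. If $p=1$, Lemma 4.2 applied to $N-k$, together with (1), gives $\rho_k\le\rho_{k+1}$ eventually. Theorem 4.1 then applies. So assume $p<1$.

*Step 1: choice of parameters.* Let $j$ minimize $Eg(U_j)$. By (8) and the assumption on $p$, one of the following holds:

- (A) $I(j-1,n-j+1)<0<I(j,n-j)$;
- (B) $j=1$ and $I(0,n)\ge0$;
- (C) $j=n$ and $I(n,0)\le0$.

In case (A), continuity gives (9) with some $\alpha\in(0,1)$ and $\beta=1-\alpha$. In case (B), (7) gives $I(1/2,n-1/2)>0$. For some $c>0$ and all large $b$,
$$I(1/2,b)\le-c(1-p/2)^b+G(1)(1-p)^b<0.$$
So (9) holds with $\alpha=1/2$ and some $\beta>1/2$. In these two cases fix $\eta$ as in Lemma 4.3. Case (C) is treated at the end.

*Step 2: a random permutation.* Put $c_l=\lfloor NC_l\rfloor$, and let $\pi$ be an independent uniform ordering of the cuts. If the $c_l$ are not distinct, let $\sigma$ be the identity. Otherwise assign heights in three tiers:

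- the lowest go to the gaps $r<c_{n+1}$ other than the $c_l$, increasing in $r$;
- the next $n+1$ go to $c_1,\dots,c_{n+1}$, in the order $\pi$;
- the highest go to the gaps $r>c_{n+1}$, increasing in $r$.

We always have $\sigma_N=N$. Hence (3) needs checking only for patterns $\tau_0$ in which $M_n$ is largest. Fix such a pattern and an available action $a\ne[j]$.

*Step 3: the limit of (3).* Couple the samples so that $R_i/N\to U_i$ almost surely, independently of the cuts and $\pi$. Almost surely, for large $N$, the pattern equals a function $\tau(\iota,\pi)$ of the interleaving and $\pi$.

When this pattern is $\tau_0$, the quantity $a(\sigma,R)/N$ converges to a marked point $T$ whose identity is determined by $(\iota,\pi)$. This is immediate for $a=[i]$. The action $[i,i,\pm]$ selects a cut gap or the right end of $B_i$. For $h\ne i$, the set $\{r\in B_i:\sigma_r\ge M_h\}$ consists of some cut gaps, all or none of the lowest-tier gaps of $B_i$, and all or none of its highest-tier gaps. Which of these occur is determined by $(\iota,\pi)$, and the assertion follows.

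By bounded convergence and the independence of $\pi$, the left-hand side of (3) tends to
$$\sum_{(\iota,\pi):\,\tau(\iota,\pi)=\tau_0}P(\iota,\pi)\,E[g(T)-g(U_j)\mid\iota].\tag{11}$$

The exception in Lemma 4.3 never arises in this sum. Indeed, if $C_{n+1}<U_1$, then $M_0$ is the smallest block maximum. The only actions in block $0$ are then $[0,0,\pm]$, which select $R_1-1$, so $T\ge U_1$ for every action. Thus every term of (11) is nonnegative.

Now take the interleaving $C_1<U_1<C_2<\dots<U_n<C_{n+1}$. Here $M_0,\dots,M_{n-1}$ are the heights of $c_1,\dots,c_n$, so some $\pi$ produces $\tau_0$. No block maximum lies in the lowest tier. Hence an action $[i,h,\pm]$ has $T$ equal to a cut or to $1$, while $[i]$ has $T=U_i$. Since $a\ne[j]$, we get $T\ne U_j$, and this term of (11) is strictly positive.

There are finitely many patterns and actions, and (3) is trivial for $a=[j]$. So (3) holds for all of them when $N$ is large. Corollary 3.1 gives $V_k=\rho_{j,k}$, and hence $V_k=\rho_k$.

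Finally, case (C) at $p$ is case (B) at $1-p$. Use the permutation constructed for $1-p$, reversed by $r\mapsto N-r$. Together with $R_i\mapsto N+1-R_{n+1-i}$, this reversal maps blocks to blocks and $[i,h,\pm]$ to $[n-i,n-h,\mp]$. It maps $[i]$ to $[n+1-i]$ up to a shift of one gap. That shift does not affect the strictly positive limits (11), so the same conclusion follows. $\square$

## 5. Failure of minimaxity of the best invariant strategy

### 5.1. Large samples and low quantiles

**Theorem 5.1.** *Let $n=N-1$ and $G(1/N)>G(0)$. The best invariant strategy fails to be minimax if and only if $N/2<k\le N-2$. For these $k$,*
$$V_k\le\rho_k-\frac{N-1-k}{N(N-1)}\big(G(1/N)-G(0)\big).$$

For $n=N-1\ge2$, exactly $\lfloor N/2\rfloor+2$ quantiles therefore have $V_k=\rho_k$. So the count in Corollary 4.1 is within one of the best possible. The theorem also covers the median for every odd $N\ge5$, so the parity condition in Corollary 4.2 cannot be dropped.

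**Theorem 5.2.** *Fix $n$ and a continuous strictly increasing $G$. If $N\to\infty$ and $k\,(G(k/N)-G(0))\to0$, then $(\mathcal P_s,Y_1-1)$ eventually has maximum risk less than $\rho_k$. This applies to every fixed $k$, and for squared error to $k=o(N^{2/3})$.*

For a single observation the game has a closed-form solution, which shows that the exponent $2/3$ cannot be increased in general.

**Theorem 5.3.** *For $n=1$ and every nondecreasing $G$,*
$$V_k=\min\Big\{\frac1N\sum_{r=1}^N\ell(r),\ \frac1N\sum_{r=0}^{N-1}\max\big(\ell(0),\ell(r)\big)\Big\}.$$
*For squared error, $(\mathcal P_s,Y_1)$ is minimax if and only if $k(4k^2-1)\ge3N(N-2k)$.*

### 5.2. Proofs

*Proof of Theorem 5.1.* Normalize so that $G(0)=0$ and $G(1/N)=1$. The rank $d$ of the omitted unit is uniform on $\{1,\dots,N\}$, and $R_j=j+\mathbf 1\{d\le j\}$. Hence $\rho_k=\min(k,N+1-k)/N$. Theorem 4.1 and Corollary 4.1 settle $k\le N/2$ and $k=N$.

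For $k=N-1$ take $\sigma_N>\sigma_0>\sigma_1>\dots>\sigma_{N-1}$. The pattern is constant. Each action coincides with some $R_j$, with $0$, with $N$, or with $R_j-1$ for some $j\le n-1$. Actions of the last three kinds never select $N-1$, so their risk is at least $1$. Thus $V_k=\rho_k$.

Now let $N/2<k\le N-2$, and put $\Delta=\min_{1\le i<n}(Y_{i+1}-Y_i)$. If $Y_{k+1}-Y_k$ is the unique smallest sample spacing, report $Y_k$ with probability $1/(N-1)$. In all other cases report $Y_k-\Delta/2$. The rank of this estimate is within one of $k$, so the risk is the probability of missing $J_k$. Put $e_r=x_{(r+1)}-x_{(r)}$ for $1\le r<N$.

Suppose first that $e_k$ is the unique smallest $e_r$. If $d\le k-1$, the smallest sample spacing is $Y_k-Y_{k-1}=e_k$, and the estimate lies in $J_k$. If $d\ge k+2$, it is $Y_{k+1}-Y_k=e_k$, and we report $Y_k=x_{(k)}$ with probability $1/(N-1)$. So $N$ times the probability of hitting $J_k$ is at least
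$$k-1+\frac{N-k-1}{N-1}=k-\frac k{N-1}.$$

Suppose instead that $e_r\le e_k$ for some $r\ne k$. If $d\le k-1$, then $Y_k-\Delta/2\in J_k$. If $d=k$, either $e_r$ is a sample spacing, or $r=k-1$ and $e_{k-1}+e_k$ is one. In both cases $\Delta\le2e_k$, so again $Y_k-\Delta/2\in J_k$. This value is reported with probability at least $1-1/(N-1)$, which gives the same bound $k-k/(N-1)$.

Comparison with $\rho_k=1-(k-1)/N$ completes the proof. $\square$

*Proof of Theorem 5.2.* The rank of $Y_1-1$ lies between $0$ and $R_1-1$. Its loss is therefore at most
$$\max\big(\ell(0),\ell(R_1-1)\big).\tag{12}$$
This exceeds $\ell(R_1-1)$ only if $R_1\le2k$, an event of probability at most $2kn/N$. The excess is at most $G(k/N)-G(0)$. So the maximum risk is at most $\rho_{1,k+1}+o(1/N)$. The hypothesis forces $k/N\to0$, and Lemma 4.2 gives the result. $\square$

*Proof of Theorem 5.3.* The estimators $Y_1$ and $Y_1-1$ give the upper bound, by (12). If $2k\ge N$, then $\rho_{k+1}-\rho_k=(\ell(0)-\ell(N))/N\ge0$, and Theorem 4.1 gives the lower bound.

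If $2k<N$, take $\sigma_1<\dots<\sigma_{2k-1}<\sigma_0<\sigma_{2k}<\dots<\sigma_N$. The pattern is constant. The actions $[0,0,\pm]$ have loss exactly (12). Every other action coincides with $R_1$, $\max(R_1,2k)$ or $N$, and so has loss at least $\ell(R_1)$. Theorem 3.1 gives the formula.

For squared error and $2k<N$, the second term of the minimum minus the first is $N^{-3}$ times
$$\sum_{i=-k}^k(k^2-i^2)+k^2-(N-k)^2=\frac{k(4k^2-1)}3-N(N-2k).$$
For $2k\ge N$ the stated inequality holds trivially. $\square$
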